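# Sensitivity analysis for relaxed optimal control problems without Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the value $V(\theta)$ of a family of relaxed optimal control problems with a compact control set and a convex final-state constraint. The reference control is qualified and satisfies a quadratic growth condition for a distance of $L^1$ type. When the dynamics is analytic, the control set and the target are subanalytic and the reference control is piecewise analytic, we prove that $(V(\theta)-V(0)-\theta V'(0))/\theta^2$ has a limit in $(-\infty,+\infty]$ as $\theta\downarrow0$, given by a min-max problem. If the limit is infinite, we obtain the term that replaces $\theta^2$. No Legendre condition is required, and no nondegeneracy of the minimizers of the Hamiltonian or of the switchings. For $C^2$ data we compute the lower limit, and we show that the limit can fail to exist for $C^\infty$ data. The expansion of Bonnans, Pfeiffer and Serea is recovered and extended to polyhedral control constraints.

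**Key-words:** optimal control, sensitivity analysis, relaxation, Young measures, quadratic growth, o-minimal structures.

## 1 Introduction

Consider relaxed optimal control problems with final-state constraints whose data depend on a parameter $\theta\ge0$. Let $V(\theta)$ be the optimal value near a solution $\bar u$ of the problem with $\theta=0$. The purpose of this article is to find the term that follows $V(0)+\theta V'(0)$ in the expansion of $V$, when the Hamiltonian may be degenerate.

Our starting point is the second-order expansion of Bonnans, Pfeiffer and Serea [3, theorem 54]. Their controls lie in a ball whose boundary is not reached by $\bar u$. Besides a qualification condition, they assume that two linearized problems have the same value, that the Hamiltonian grows quadratically around $\bar u_t$ uniformly in time, and that a quadratic form is coercive. Perturbed solutions then stay within $O(\theta)$ of $\bar u$ in $L^2$, and a Young measure describes their variation. This description is lost when the variation concentrates on short time intervals, as it does near a switching time or a degenerate minimizer of the Hamiltonian.

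We keep the qualification condition and replace the three other assumptions by one weaker condition: quadratic growth of an augmented Lagrangian for a distance of $L^1$ type (hypothesis 3). The control set is any compact set. Our main result, theorem 17, concerns analytic dynamics, subanalytic control and target sets, and a piecewise analytic $\bar u$. It states that
$$V(\theta)=V(0)+\theta V_1+\varepsilon(\theta)^2\operatorname{Val}(PQ)+o(\varepsilon(\theta)^2),$$
where $(PQ)$ is a min-max problem over a set of curves. A convex auxiliary problem determines the scale: either $\varepsilon(\theta)=\theta$, or $\theta^2\ll\varepsilon(\theta)^2\ll\theta$ and $\operatorname{Val}(PQ)>0$. For control-affine systems on a polytope, growth in the $L^1$-distance makes the assumption on $\bar u$ automatic (corollary 19). For $C^2$ data, we compute the lower limit of the second-order difference quotient (theorem 13). We also recover the result of [3] under its own smoothness assumptions, with polyhedral control constraints allowed (theorem 22).

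As in [3, 4], we match an upper and a lower estimate. The new difficulty is to show that the rescaled variations have a limit along the whole family $\theta\downarrow0$, and not only along subsequences. We represent a variation by a curve parameterized by its length, in the manner of graph completions [5], and sample this curve at $N$ points. The samples are described by finitely many set-valued integrals. By the integration theorem of [7, 8], they form a family definable in an o-minimal structure, and such a family cannot oscillate. The sampling error is $O(1/N)$ uniformly in $\theta$. The definability of set-valued integrals was observed in [2, theorem 4.8], and the use of o-minimality to obtain one-sided limits is standard in finite dimension [13]. The restoration of constraints by convex combinations of relaxed controls follows [3].

Stability results for switching controls usually require transversal switchings [12, 14, 16]. The recent optimality conditions of [1] require them too, together with a strong Legendre condition on each arc. Christof and Wachsmuth [6] differentiate solutions of variational inequalities under an assumption of twice epi-differentiability, which they check for a nondegenerate bang-bang problem. Theorem 16 proves a property of this kind without nondegeneracy. Growth conditions in $L^1$ appear in [15]. Subanalyticity of value functions is known in certain regular situations [17, 18], but it fails in our framework (section 7.2). Our growth condition excludes singular arcs of control-affine problems on a polytope, and we do not treat pure state constraints.

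Section 2 contains the hypotheses and the basic estimates. The upper and lower estimates are proved in sections 3 and 4. Analytic problems are studied in section 5, and Hamiltonians with quadratic growth in section 6. Section 7 gives four examples. The results quoted on o-minimal structures and Young measures are stated in the appendix.

## 2 Multipliers and growth condition in a relaxed framework

### 2.1 Setting

Let $U\subset\mathbb R^m$ be compact and let $K\subset\mathbb R^{n_C}$ be closed and convex, $n_C=0$ being allowed. We denote by $\mathcal M$ the set of relaxed controls, that is, of measurable families $\mu=(\mu_t)_{t\in[0,T]}$ of probability measures on $U$. Classical controls are identified with families of Dirac measures. Convex combinations in $\mathcal M$ are taken in the sense of measures. For a function $g(t,u)$, we write
$$g_t(\mu)=\int g(t,u)\,d\mu_t(u),\qquad\langle g,\mu\rangle=\int_0^Tg_t(\mu)\,dt.$$

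For $\theta\in[0,1]$, the trajectory $y[\mu,\theta]$ solves
$$\dot y_t=\int_Uf(u,y_t,\theta)\,d\mu_t(u),\qquad y_0=y^0(\theta)\in\mathbb R^n.$$
Primes denote derivatives with respect to $(y,\theta)$. We assume that $f,f',f''$ exist and are continuous in $(u,y,\theta)$. The map $y^0$, the cost $\phi$ and the constraint function $\Phi$ are $C^2$. We set
$$\Psi=(\phi,\Phi),\qquad J(\mu,\theta)=\Psi(y_T[\mu,\theta],\theta).$$
Vectors of $\mathbb R\times\mathbb R^{n_C}$ are written $x=(x_0,x_C)$.

Fix a classical control $\bar u$, with trajectory $\bar y=y[\bar u,0]$, such that $\bar J=J(\bar u,0)$ satisfies $\bar J_C\in K$. Given $\eta>0$, the value function is
$$V(\theta)=\inf\big\{J_0(\mu,\theta):\ \mu\in\mathcal M,\ J_C(\mu,\theta)\in K,\ \|y[\mu,\theta]-\bar y\|_\infty\le\eta\big\}.$$
A control satisfying these constraints is *feasible for $\theta$*. Only trajectories within $2\eta$ of $\bar y$ enter the problem and the hypotheses. We may therefore multiply $f$ by a cut-off function of $y$, so that all trajectories exist and remain in a fixed compact set.

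We write $f[t]=f(\bar u_t,\bar y_t,0)$ and $\Delta f(t,u)=f(u,\bar y_t,0)-f[t]$, and likewise for the derivatives of $f$. Derivatives of $\Psi$ are taken at $(\bar y_T,0)$, and those of $y^0$ at $0$. With Euclidean norms, the distance to $\bar u$ is measured by
$$\rho=|\Delta f|+|\Delta f'|+|\Delta f''|,\qquad d(\mu)=\langle\rho,\mu\rangle.$$
If $f,f',f''$ are Lipschitz in $u$, then $d(\mu)\le Cd_1(\mu)$, where $d_1(\mu)=\langle|u-\bar u_t|,\mu\rangle$ is the $L^1$-distance of [3].

### 2.2 Pontryagin multipliers

Let the matrix $P_t$ solve $-\dot P_t=P_tf_y[t]$, $P_T=\Psi_y$. An integration by parts shows that
$$\dot z_t=f_y[t]z_t+v_t\quad\Longrightarrow\quad\Psi_yz_T=P_0z_0+\int_0^TP_tv_t\,dt.\tag{2.1}$$
We define
$$E(\mu)=\langle P\Delta f,\mu\rangle,\qquad b=P_0y^0_\theta+\int_0^TP_tf_\theta[t]\,dt+\Psi_\theta,$$
$$\hat K=\mathbb R_-\times(K-\bar J_C),\qquad Z=\{E(\mu)-k:\ \mu\in\mathcal M,\ k\in\hat K\}.$$
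The set $Z$ is convex and contains $0$. Let $\mathcal C$ be the closure of $\mathbb R_+Z$.

For a row vector $\lambda\in\mathbb R^{n_C}$, set $\hat\lambda=(1,\lambda)$. The associated costate is $p^\lambda_t=\hat\lambda P_t$, and $\Delta H^\lambda=p^\lambda\Delta f$ is the variation of the Hamiltonian. The set of *Pontryagin multipliers* is
$$\Lambda^P=\{\lambda:\ \hat\lambda z\ge0\text{ for all }z\in Z\}.$$
Equivalently, $\lambda\in\Lambda^P$ if $\lambda$ is normal to $K$ at $\bar J_C$ and $\Delta H^\lambda(t,\cdot)\ge0$ on $U$ for almost all $t$.

**Hypothesis 1** (Qualification). *The origin is interior to $\{z_C:z\in Z\}$, and $\Lambda^P\ne\emptyset$.*

By a separation argument, the first condition is equivalent to [3, (2.9)]. For a qualified optimal control, the second one is Pontryagin's principle. The first condition implies that $\Lambda^P$ is compact. We set
$$V_1=\max_{\lambda\in\Lambda^P}\hat\lambda b,\qquad S=\{\lambda\in\Lambda^P:\hat\lambda b=V_1\},\qquad\bar e=(V_1,0)-b.$$
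In the notation of [3], $V_1=\operatorname{Val}(PL_\theta)$ and $S=S(DL_\theta)$.

**Lemma 2.** *We have $\bar e\in\mathcal C$. Moreover, if $x\in\mathbb R^{1+n_C}$ and $\omega=\max_{\lambda\in S}\hat\lambda x$, then $(\omega,0)-x$ belongs to the closure of $\mathbb R_+Z-\mathbb R_+\bar e$.*

*Proof.* Let $\ell$ be a linear form that is nonnegative on $Z$. Since $(1,0)\in Z$, we have $\ell_0\ge0$. If $\ell_0=0$, then $\ell=0$ by hypothesis 1. Hence the dual cone of $\mathcal C$ is generated by the $\hat\lambda$ with $\lambda\in\Lambda^P$.

For these multipliers $\hat\lambda\bar e\ge0$, with equality exactly when $\lambda\in S$. The dual cone of $\mathbb R_+Z-\mathbb R_+\bar e$ is therefore generated by the $\hat\lambda$ with $\lambda\in S$. Both claims follow from the bipolar theorem. ∎

**Hypothesis 3** (Quadratic growth). *There exist $\alpha>0$ and $c\ge0$ such that, whenever $\|y[\mu,0]-\bar y\|_\infty\le2\eta$,*
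$$\max_{\lambda\in S}\hat\lambda\big(J(\mu,0)-\bar J\big)+c\operatorname{dist}\big(J(\mu,0)-\bar J,\hat K\big)^2\ge\alpha\,d(\mu)^2.\tag{2.2}$$

A control feasible for $\theta=0$ with a cost below $\bar J_0$ would make the left-hand side negative. Thus hypothesis 3 implies $V(0)=\bar J_0$. Hypothesis 1 is in force from now on. Hypothesis 3 is first used in section 4.

### 2.3 Linearizations and estimates

Given $(\mu,\theta)$, let $z$ solve
$$\dot z_t=f'[t](z_t,\theta)+\Delta f_t(\mu),\qquad z_0=\theta y^0_\theta,\tag{2.3}$$
and set
$$q(\mu,\theta)=\tfrac12\theta^2P_0y^0_{\theta\theta}+\int_0^TP_t\Big[\tfrac12f''[t](z_t,\theta)^2+\Delta f'_t(\mu)(z_t,\theta)\Big]dt+\tfrac12\Psi''(z_T,\theta)^2.$$
This is a continuous vector-valued quadratic form in $(\Delta f_\cdot(\mu),\Delta f'_\cdot(\mu),\theta)\in L^1\times L^1\times\mathbb R$.

**Lemma 4.** *Write $d=d(\mu)$ and $\delta=\|y[\mu,\theta]-\bar y\|_\infty+\theta$. Uniformly in $\mu,\mu'\in\mathcal M$ and $\theta,s\in[0,1]$,*
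$$\delta=O(d+\theta),\qquad\|y[\mu,\theta]-y[\mu,0]\|_\infty=O(\theta),\tag{2.4}$$
$$J(\mu,\theta)=\bar J+E(\mu)+\theta b+O(\delta(d+\delta)),\tag{2.5}$$
$$J(\mu,\theta)=\bar J+E(\mu)+\theta b+q(\mu,\theta)+o((d+\theta)^2)\quad\text{as }d+\theta\to0,\tag{2.6}$$
$$J(\mu,\theta)=J(\mu,0)+\theta b+O(\theta(d+\theta)),\tag{2.7}$$
$$J((1-s)\mu+s\mu',\theta)=J(\mu,\theta)+sE(\mu')+O(s(d+\theta+s)).\tag{2.8}$$

*Proof.* Let $y=y[\mu,\theta]$ and $x_t=(y_t-\bar y_t,\theta)$. Since $f(u,y_t,\theta)-f[t]=\Delta f+O(|x_t|)$, Gronwall's lemma gives the first estimate in (2.4). The second one is obtained in the same way.

Taylor's formula yields, uniformly in $(t,u)$,
$$f(u,y_t,\theta)-f[t]=\Delta f+f'[t]x_t+\Delta f'x_t+\tfrac12f''[t]x_t^2+O(\rho\delta^2)+o(\delta^2),$$
where the last term is also $O(\delta^2)$ without smallness of $\delta$. Hence $\|y-\bar y-z\|_\infty=O(\delta(d+\delta))$. By (2.1), $\Psi'(z_T,\theta)=E(\mu)+\theta b$, and (2.5) follows.

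Replacing $x_t$ by $(z_t,\theta)$ in the third and fourth terms above causes an error $O((d+\theta)^3)$ in $L^1$, after integration against $\mu_t$. We obtain (2.6) by applying (2.1) to $y-\bar y-z$ and expanding $\Psi$.

The derivative of $y[\mu,\theta]$ with respect to $\theta$ solves the variational equation, whose coefficients differ from $f'[t]$ by $O(d+\theta)$ in $L^1$. Thus $\partial_\theta J(\mu,\theta)=b+O(d+\theta)$, which gives (2.7).

Finally, let $\mu^s=(1-s)\mu+s\mu'$, so that $d(\mu^s)\le d+O(s)$. The variational equation with respect to $s$ has the source term $\Delta f_t(\mu')-\Delta f_t(\mu)+O(d+\theta+s)$. Therefore
$$\partial_sJ(\mu^s,\theta)=E(\mu')-E(\mu)+O(d+\theta+s).$$
Since $E(\mu)=O(d)$, this proves (2.8). ∎

### 2.4 Restoration of the constraints

**Lemma 5.** *There exist $\delta_0>0$ and $C>0$ such that, if $d(\mu)+\theta\le\delta_0$,*
$$V(\theta)\le J_0(\mu,\theta)+C\operatorname{dist}(J_C(\mu,\theta),K).$$

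*Proof.* Let $(e_i)$ be the canonical basis of $\mathbb R^{n_C}$. By hypothesis 1, there exist $\sigma>0$, $\mu^{i,\pm}\in\mathcal M$ and $k^{i,\pm}\in K-\bar J_C$ such that $E_C(\mu^{i,\pm})-k^{i,\pm}=\pm\sigma e_i$. Let $k$ be the projection of $J_C(\mu,\theta)-\bar J_C$ on $K-\bar J_C$. For $|x|_1\le1$, set
$$(\mu^x,k^x)=(1-|x|_1)(\mu,k)+\sum_i|x_i|\,(\mu^{i,\operatorname{sgn}x_i},k^{i,\operatorname{sgn}x_i}),$$
$$F(x)=J_C(\mu^x,\theta)-\bar J_C-k^x.$$
The map $F$ is continuous. Both $k$ and $D=|F(0)|_1$ are $O(d(\mu)+\theta)$. By (2.8),
$$F(x)=F(0)+\sigma x+O\big(|x|(d(\mu)+\theta+|x|)\big).$$

For $\delta_0$ small, the remainder has norm at most $D$ on the ball $|x|_1\le2D/\sigma$. Then $x\mapsto x-F(x)/\sigma$ maps this ball into itself, and Brouwer's theorem provides a zero $x$ of $F$. By (2.4), $\mu^x$ is feasible for $\theta$ if $\delta_0$ is small. By (2.8), $J_0(\mu^x,\theta)=J_0(\mu,\theta)+O(D)$. ∎

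## 3 Upper estimates of the value function

### 3.1 A convex auxiliary problem

We set
$$W(\mu,\theta)=J_0(\mu,\theta)-\bar J_0-\theta V_1,\qquad W(\theta)=V(\theta)-\bar J_0-\theta V_1.$$
For $k\in\hat K$, the *residual* is
$$\mathcal R(\mu,k,\theta)=E(\mu)-k-\theta\bar e.$$
Expansion (2.6) becomes
$$J(\mu,\theta)-\bar J-(\theta V_1,0)-k=\mathcal R(\mu,k,\theta)+q(\mu,\theta)+o((d(\mu)+\theta)^2).\tag{3.1}$$
By (2.5), the left-hand side also equals $\mathcal R(\mu,k,\theta)+O((d(\mu)+\theta)^2)$, without smallness assumption. Note that
$$\hat\lambda\mathcal R(\mu,k,\theta)\ge\hat\lambda E(\mu)=\langle\Delta H^\lambda,\mu\rangle\ge0\qquad\text{for }\lambda\in S.\tag{3.2}$$
Consider the convex problem
$$r(\theta)=\inf_{\mu\in\mathcal M,\ k\in\hat K}\ d(\mu)^2+|\mathcal R(\mu,k,\theta)|.$$

**Lemma 6.** *As $\theta\downarrow0$, we have $r(\theta)=o(\theta)$ and $W(\theta)\le C(r(\theta)+\theta^2)$.*

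*Proof.* Let $\delta>0$. By lemma 2, there exist $a\ge0$ and $(\mu,k)$ with $|a(E(\mu)-k)-\bar e|\le\delta$. The pair $((1-a\theta)\bar u+a\theta\mu,\,a\theta k)$ shows that $r(\theta)\le\delta\theta+O(\theta^2)$. Hence $r(\theta)=o(\theta)$.

Now take $(\mu,k)$ with $d(\mu)^2+|\mathcal R|\le r(\theta)+\theta^2$. The left-hand side of (3.1) is $O(r(\theta)+\theta^2)$, and $k_0\le0$. Lemma 5 gives the second claim. ∎

### 3.2 Second-order upper estimate

**Definition 7.** A *scale* is a function $\varepsilon$ on $(0,1]$ such that $\varepsilon(\theta)\ge\theta$ and $\varepsilon(\theta)^2=o(\theta)$ as $\theta\downarrow0$.

The main example is $\varepsilon(\theta)=\theta$. We fix a scale and write $\varepsilon_j=\varepsilon(\theta_j)$.

**Proposition 8.** *Let $\theta_j\downarrow0$ and $(\mu_j,k_j)\in\mathcal M\times\hat K$. Set $\mathcal R_j=\mathcal R(\mu_j,k_j,\theta_j)$ and assume that*
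$$d(\mu_j)=O(\varepsilon_j),\qquad\mathcal R_j=O(\varepsilon_j^2),\qquad\varepsilon_j^{-2}\big(\mathcal R_j+q(\mu_j,\theta_j)\big)\to x.$$
*Then $\limsup_jW(\theta_j)/\varepsilon_j^2\le\max_{\lambda\in S}\hat\lambda x$.*

*Proof.* Let $\omega=\max_{\lambda\in S}\hat\lambda x$ and $\delta>0$. By lemma 2, there exist $a_1,a_2\ge0$ and $z'=E(\mu')-k'\in Z$ such that
$$|x+a_1z'-a_2\bar e-(\omega,0)|\le\delta.$$
The numbers $s_j=a_1\varepsilon_j^2$ and $t_j=a_2\varepsilon_j^2/\theta_j$ tend to $0$. For large $j$, define
$$(\tilde\mu_j,\tilde k_j)=(1-s_j-t_j)(\mu_j,k_j)+s_j(\mu',k')+t_j(\bar u,0)\in\mathcal M\times\hat K.$$
Then
$$\mathcal R(\tilde\mu_j,\tilde k_j,\theta_j)=(1-s_j-t_j)\mathcal R_j+s_jz'-(s_j+t_j)\theta_j\bar e=\mathcal R_j+\varepsilon_j^2(a_1z'-a_2\bar e)+o(\varepsilon_j^2).$$

Passing from $\mu_j$ to $\tilde\mu_j$ changes $\rho_\cdot(\mu)$, $\Delta f_\cdot(\mu)$ and $\Delta f'_\cdot(\mu)$ by $o(\varepsilon_j)$ in $L^1$. It therefore changes $q$ by $o(\varepsilon_j^2)$. By (3.1),
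$$W(\tilde\mu_j,\theta_j)\le(\omega+\delta+o(1))\varepsilon_j^2,\qquad\operatorname{dist}(J_C(\tilde\mu_j,\theta_j),K)\le(\delta+o(1))\varepsilon_j^2.$$
We conclude by applying lemma 5 and letting $\delta\downarrow0$. ∎

### 3.3 The tangent problem

Let $\mathcal G$ be the set of Lipschitz curves $\gamma=(\tau,h,a,A)$ on $[0,1]$, with values in $\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^{n\times(n+1)}$, such that $\gamma(0)=0$, $\tau(1)=T$ and
$$\dot\tau\ge0,\qquad|\dot a|+|\dot A|\le\dot h,\qquad\tau(s)+h(s)=sL(\gamma),\quad\text{where }L(\gamma)=T+h(1).$$
For the norm $|\tau|+|h|+|a|+|A|$, such a curve is $2L(\gamma)$-Lipschitz. We equip
$$\mathcal X=\mathcal G\times\mathbb R^{1+n_C}\times[0,1]$$
with the maximum of the uniform distance on $\mathcal G$ and the distances on the two other factors. By the Arzelà–Ascoli theorem, bounded sequences of $\mathcal X$ have subsequences converging in $\mathcal X$.

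Given $\mu$ and $\varepsilon=\varepsilon(\theta)$, consider
$$\Gamma(t)=\Big(t,\ \frac1\varepsilon\int_0^t\big(\rho_s(\mu),\Delta f_s(\mu),\Delta f'_s(\mu)\big)\,ds\Big),\qquad t\in[0,T].$$
The sum of the first two components is increasing and bi-Lipschitz. Hence $\Gamma$ has a unique reparameterization $\gamma=\Gamma\circ\tau$ in $\mathcal G$, which we call the *curve of $\mu$*.

**Definition 9.** We denote by $\mathcal A(\theta)\subset\mathcal X$ the set of triples
$$(\gamma,w,\kappa)=\big(\text{curve of }\mu,\ \varepsilon^{-2}\mathcal R(\mu,k,\theta),\ \theta/\varepsilon\big),\qquad(\mu,k)\in\mathcal M\times\hat K.$$
The *outer* and *inner tangent sets* are
$$\mathcal T^+=\Big\{X\in\mathcal X:\liminf_{\theta\downarrow0}\operatorname{dist}(X,\mathcal A(\theta))=0\Big\},\qquad\mathcal T^-=\Big\{X\in\mathcal X:\lim_{\theta\downarrow0}\operatorname{dist}(X,\mathcal A(\theta))=0\Big\}.$$

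These sets are built from integrals of the data along $\bar y$, and the nonlinear state equation plays no further role. In a limit curve, $\tau$ may be constant on an interval. The curve then describes a variation concentrated at one time, including the order in which its parts are applied.

For $(\gamma,\kappa)\in\mathcal G\times[0,1]$, let $z$ solve $\dot z=\dot\tau f'[\tau](z,\kappa)+\dot a$ on $[0,1]$, with $z(0)=\kappa y^0_\theta$. Set
$$Q(\gamma,\kappa)=\tfrac12\kappa^2P_0y^0_{\theta\theta}+\int_0^1P_\tau\Big[\tfrac12\dot\tau f''[\tau](z,\kappa)^2+\dot A(z,\kappa)\Big]ds+\tfrac12\Psi''(z(1),\kappa)^2.$$

**Lemma 10.** *The map $Q$ is continuous. If $\gamma$ is the curve of $\mu$, then $q(\mu,\theta)=\varepsilon^2Q(\gamma,\theta/\varepsilon)$.*

*Proof.* The identity is the change of variable $t=\tau(s)$.

Let $(\gamma_j,\kappa_j)\to(\gamma,\kappa)$. If $g$ is a bounded Borel function with primitive $G$, then $\dot\tau_jg(\tau_j)$ is the derivative of $G\circ\tau_j$. Thus $\dot\tau_jf'[\tau_j]$, $\dot\tau_jf''[\tau_j]$, $\dot a_j$ and $\dot A_j$ are bounded in $L^\infty$ and have uniformly convergent primitives. They converge weakly-* to the corresponding functions for $\gamma$.

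The solutions $z_j$ are bounded and equi-Lipschitz, and every uniform limit point solves the equation of $z$. Hence $z_j\to z$ uniformly. Since $P_{\tau_j}\to P_\tau$ uniformly as well, we can pass to the limit in $Q$. ∎

We define the continuous function
$$\Omega(\gamma,w,\kappa)=\max_{\lambda\in S}\hat\lambda\big(w+Q(\gamma,\kappa)\big)$$
and the *tangent problem*
$$\operatorname*{Min}_{X\in\mathcal T^+}\ \Omega(X),\tag{PQ}$$
whose value is $+\infty$ if $\mathcal T^+$ is empty. The term $\hat\lambda w$ is nonnegative by (3.2). It takes the place of the second derivative of the Hamiltonian in $u$ and of the curvatures of $U$ and $K$.

## 4 Lower estimates of the value function

### 4.1 Rate of convergence of perturbed solutions

To a control $\mu$ feasible for $\theta$, we always associate $k=(0,J_C(\mu,\theta)-\bar J_C)\in\hat K$. With this choice, the left-hand side of (3.1) equals $(W(\mu,\theta),0)$.

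**Theorem 11.** *Under hypotheses 1 and 3, there exists $C>0$ such that, for $\theta$ small and every feasible $\mu$ with $W(\mu,\theta)\le\theta$,*
$$d(\mu)^2+|\mathcal R(\mu,k,\theta)|\le C\big(W(\mu,\theta)+C\theta^2\big).$$

*Proof.* Write $d=d(\mu)$ and $W=W(\mu,\theta)$. By (2.4), inequality (2.2) applies to $\mu$ when $\theta$ is small. We have
$$J(\mu,\theta)-\bar J=k+(\theta V_1+W,0).$$
As $W\le\theta$, this vector lies within $O(\theta)$ of $\hat K$. By (2.7), so does $J(\mu,0)-\bar J$.

For $\lambda\in S$, we have $\hat\lambda k\le0$ and $\hat\lambda b=V_1$. Hence (2.7) also gives
$$\hat\lambda(J(\mu,0)-\bar J)\le W+O(\theta(d+\theta)).$$
Inserting these estimates in (2.2), we obtain $\alpha d^2\le W+O(\theta d+\theta^2)$, and therefore
$$\tfrac\alpha2d^2\le W+O(\theta^2).$$
This bounds $d^2$ and shows that $|W|\le W+O(\theta^2)$. The bound on the residual follows from $\mathcal R=(W,0)+O((d+\theta)^2)$. ∎

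**Corollary 12.** *Under hypotheses 1 and 3, there exists $C>0$ such that, for $\theta$ small,*
$$C^{-1}r(\theta)-C\theta^2\le V(\theta)-V(0)-\theta V_1\le C(r(\theta)+\theta^2).$$
*In particular, $V_1$ is the right derivative of $V$ at $0$.*

*Proof.* Lemma 6 gives the upper bound and shows that $W(\theta)<\theta$ for small $\theta$. The lower bound follows from theorem 11 applied to a minimizing sequence. ∎

### 4.2 Second-order lower estimate

**Theorem 13.** *Under hypotheses 1 and 3, for every scale $\varepsilon$,*
$$\liminf_{\theta\downarrow0}\frac{W(\theta)}{\varepsilon(\theta)^2}=\operatorname{Val}(PQ)>-\infty,\qquad\limsup_{\theta\downarrow0}\frac{W(\theta)}{\varepsilon(\theta)^2}\le\inf_{X\in\mathcal T^-}\Omega(X).$$
*If $\operatorname{Val}(PQ)$ is finite, then $(PQ)$ has a solution.*

*Suppose in addition that $\mathcal T^+=\mathcal T^-$ and that $\operatorname{Val}(PQ)$ is finite. Then, for any $\theta_j\downarrow0$ and any $o(\varepsilon_j^2)$-optimal controls $\mu_j$, the associated triples are bounded and all their limit points solve $(PQ)$.*

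*Proof.* ▷ *Upper estimates.* If $X_j\in\mathcal A(\theta_j)$ converges to $X$, then proposition 8 and lemma 10 give
$$\limsup_jW(\theta_j)/\varepsilon_j^2\le\Omega(X).$$
For $X\in\mathcal T^+$, such triples exist along some sequence $\theta_j\downarrow0$. For $X\in\mathcal T^-$, they exist along every sequence. This proves the second formula and the inequality "$\le$" in the first one.

▷ *Lower estimate.* By corollary 12, $W(\theta)/\varepsilon(\theta)^2$ is bounded below. Let $\theta_j\downarrow0$ be such that $W(\theta_j)/\varepsilon_j^2\to\omega\in\mathbb R$, and let $\mu_j$ be $o(\varepsilon_j^2)$-optimal. By theorem 11, $d(\mu_j)=O(\varepsilon_j)$ and $\mathcal R(\mu_j,k_j,\theta_j)=O(\varepsilon_j^2)$. The associated triples are thus bounded.

Let $X=(\gamma,w,\kappa)\in\mathcal T^+$ be one of their limit points. Dividing (3.1) by $\varepsilon_j^2$ and using lemma 10, we find
$$w+Q(\gamma,\kappa)=(\omega,0),\qquad\text{hence}\qquad\Omega(X)=\omega.$$
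If the lower limit is finite, choosing $\theta_j$ to realize it proves the first formula and the existence of a solution. If it is infinite, the first step already gives the equality. When $\mathcal T^+=\mathcal T^-$, every sequence $\theta_j\downarrow0$ realizes the lower limit, and the last claim follows. ∎

## 5 Expansion of the value function for analytic problems

### 5.1 Equality of the tangent sets

In this section, *subanalytic* means globally subanalytic, and *definable* means definable in $\mathbb R_{\mathrm{an},\exp}$. These notions are recalled in appendix A.1.

We say that $\bar u$ is *piecewise analytic* if it has a representative with the following property. For every $t_0\in[0,T]$ and each side of $t_0$ in $[0,T]$, there is an integer $N\ge1$ such that $s\mapsto\bar u(t_0\pm s^N)$ coincides, for small $s>0$, with a function analytic at $0$. This allows finitely many jumps, and fractional powers at the ends of the arcs.

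**Hypothesis 14.** *The sets $U$ and $K$ are subanalytic, $f$ is analytic in a neighborhood of $U\times\bar y([0,T])\times\{0\}$, and $\bar u$ is piecewise analytic.*

The functions $y^0$, $\phi$ and $\Phi$ are still only assumed to be $C^2$. Let $g=(\rho,\Delta f,\Delta f',P\Delta f)$. For $0\le t\le t'\le T$, set
$$I(t,t')=\Big\{\int_t^{t'}g_s(\mu)\,ds:\ \mu\in\mathcal M\Big\}.$$

**Lemma 15.** *Under hypothesis 14, the set $\{(t,t',x):x\in I(t,t')\}$ and the function $r$ are definable.*

*Proof.* ▷ *First step: $g$ is subanalytic.* Fix $t_0$ and a side of $t_0$. Let $v$ be the analytic extension of $s\mapsto\bar u(t_0\pm s^N)$. For small $s\ge0$, the function $Y(s)=\bar y(t_0\pm s^N)$ solves
$$Y'(s)=\pm Ns^{N-1}f(v(s),Y(s),0).$$
This equation is analytic, so $Y$ extends analytically across $s=0$. The same argument applies to $s\mapsto P(t_0\pm s^N)$.

Finitely many one-sided neighborhoods of this kind, together with their base points, cover $[0,T]$. Therefore $\bar u$, $\bar y$ and $P$ are subanalytic. The restrictions of $f,f',f''$ to $U\times\bar y([0,T])\times\{0\}$ are subanalytic too, as one sees by covering this compact set with finitely many small cubes. Hence $g$ is subanalytic and bounded on $[0,T]\times U$.

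▷ *Second step: integration.* The set $I(t,t')$ is convex and compact, being a continuous affine image of $\mathcal M$. By measurable selection, its support function is
$$\sigma(t,t',\ell)=\int_t^{t'}\max_{u\in U}\ell g(s,u)\,ds.$$
The integrand, extended by $0$ outside $[t,t']$, is subanalytic in $(t,t',\ell,s)$ and integrable in $s$. By fact (A3), $\sigma$ is definable. So is the relation $x\in I(t,t')$, which means that $\ell x\le\sigma(t,t',\ell)$ for all $\ell$.

Finally, $r(\theta)$ is the infimum of $h^2+|E-k-\theta\bar e|$ over $(h,a,A,E)\in I(0,T)$ and $k\in\hat K$. It is therefore definable. ∎

**Theorem 16.** *Under hypotheses 1 and 14, $\mathcal T^+=\mathcal T^-$ for every definable scale.*

*Proof.* For $X=(\gamma,w,\kappa)\in\mathcal X$ and $N\ge1$, define the *sample*
$$X^N=\big(\gamma(0),\gamma(1/N),\dots,\gamma(1),w,\kappa\big),$$
and let $D_N(\theta)=\{X^N:X\in\mathcal A(\theta)\}$.

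▷ *First step: the family $D_N(\theta)$ is definable.* Write $\varepsilon=\varepsilon(\theta)$ and $\gamma^i=(t^i,h^i,a^i,A^i)$. We claim that $(\gamma^0,\dots,\gamma^N,w,\kappa)$ belongs to $D_N(\theta)$ if and only if the following two conditions hold.

1. We have $\kappa=\theta/\varepsilon$, $\gamma^0=0$, $t^0\le\dots\le t^N=T$, and $t^i+h^i=\frac iN(T+h^N)$ for all $i$.
2. There exist $k\in\hat K$ and $E^1,\dots,E^N$ such that $\varepsilon^2w=\sum_iE^i-k-\theta\bar e$ and, for $1\le i\le N$,
$$\big(\varepsilon(h^i-h^{i-1}),\ \varepsilon(a^i-a^{i-1}),\ \varepsilon(A^i-A^{i-1}),\ E^i\big)\in I(t^{i-1},t^i).$$

These conditions are necessary by definition 9. Conversely, choose on each interval $[t^{i-1},t^i]$ a relaxed control realizing the inclusion in condition 2, and concatenate these controls. The resulting $\mu$ satisfies $\Gamma(t^i)=\gamma^i$ and $E(\mu)=\sum_iE^i$. By condition 1, the curve of $\mu$ reaches $\Gamma(t^i)$ at $s=i/N$. This proves the claim, and definability follows from lemma 15.

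▷ *Second step: convergence of the samples.* Let $X=(\gamma,w,\kappa)\in\mathcal T^+$ and fix $N$. Measure distances between samples by the maximum over their components. The function
$$\theta\mapsto\operatorname{dist}(X^N,D_N(\theta))$$
is definable, and its lower limit at $0$ is $0$. By fact (A2), it tends to $0$.

▷ *Third step: convergence of the curves.* Let $0<\delta\le1$. For every small $\theta$, there is $\tilde X=(\tilde\gamma,\tilde w,\tilde\kappa)\in\mathcal A(\theta)$ whose sample is within $\delta$ of $X^N$. In particular $L(\tilde\gamma)\le L(\gamma)+1$. The Lipschitz bounds on $\gamma$ and $\tilde\gamma$ give
$$\operatorname{dist}(X,\tilde X)\le\delta+\frac{4L(\gamma)+2}N.$$
Since $\delta$ and $N$ are arbitrary, $\operatorname{dist}(X,\mathcal A(\theta))\to0$. Thus $X\in\mathcal T^-$. The inclusion $\mathcal T^-\subset\mathcal T^+$ is obvious. ∎

### 5.2 The expansion

**Theorem 17.** *Let hypotheses 1, 3 and 14 hold. Then exactly one of the following cases occurs.*

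*(i) We have $r(\theta)=O(\theta^2)$. Then, for the scale $\varepsilon(\theta)=\theta$, problem $(PQ)$ has a solution and*
$$V(\theta)=V(0)+\theta V_1+\theta^2\operatorname{Val}(PQ)+o(\theta^2).$$

*(ii) We have $r(\theta)/\theta^2\to+\infty$. Then, for the scale $\varepsilon(\theta)=(\theta^2+r(\theta))^{1/2}$, problem $(PQ)$ has a solution, its value is positive, and*
$$V(\theta)=V(0)+\theta V_1+r(\theta)\operatorname{Val}(PQ)+o(r(\theta)).$$

*In both cases, $o(\varepsilon(\theta)^2)$-optimal controls $\mu_\theta$ satisfy $d(\mu_\theta)=O(\varepsilon(\theta))$, and the limit points of the associated triples solve $(PQ)$.*

*Proof.* By lemma 15 and fact (A2), $r(\theta)/\theta^2$ has a limit in $[0,+\infty]$. This gives the alternative. In each case, $\varepsilon$ is a scale by lemma 6 and is definable by lemma 15. By theorems 13 and 16,
$$W(\theta)/\varepsilon(\theta)^2\to\operatorname{Val}(PQ).$$
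Corollary 12 shows that this limit is finite, and that it is positive in case (ii), where $\varepsilon(\theta)^2\sim r(\theta)$. The remaining claims are contained in theorem 13. ∎

**Remark 18.** Keep hypotheses 1 and 14, but suppose that (2.2) holds only with $\Lambda^P$ in place of $S$. Take $s=\sqrt\theta$ as the parameter. For the new family, $b=0$, $S=\Lambda^P$ and $r=0$, and the new function $\rho$ is at most a constant times the old one. Case (i) then shows that $V$ still has a finite right derivative at $0$.

For control-affine systems, no assumption on the structure of $\bar u$ is needed.

**Corollary 19.** *Let $U$ be a convex polytope, let $K$ be subanalytic, and let $f$ be analytic and affine in $u$. Assume hypothesis 1, and hypothesis 3 with $d_1$ in place of $d$. Then $\bar u$ is piecewise constant, and theorem 17 applies.*

*Proof.* Since $d\le Cd_1$, hypothesis 3 holds. Using a triangulation of $U$, choose measurably a probability measure $\mu_t$ on the vertices of $U$ with barycenter $\bar u_t$. Then $y[\mu,0]=\bar y$, so the growth condition gives $d_1(\mu)=0$. Hence $\bar u_t$ is a vertex for almost all $t$.

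For small $\delta>0$, let $u^\delta_t=\bar u_{t+\delta}$ for $t\le T-\delta$ and $u^\delta_t=\bar u_t$ afterwards. The function $\bar y_{\cdot+\delta}$ solves the state equation for $u^\delta$ on $[0,T-\delta]$, with an initial error $O(\delta)$. Therefore $\|y[u^\delta,0]-\bar y\|_\infty=O(\delta)$.

The switching function $\sigma_t=p^\lambda_tf_u[t]$ is Lipschitz, uniformly in $\lambda\in S$, and $\sigma_{t+\delta}(\bar u_{t+\delta}-\bar u_t)\le0$ almost everywhere. Thus $\hat\lambda E(u^\delta)\le C\delta\,d_1(u^\delta)$. By (2.5) and the growth condition,
$$\alpha\,d_1(u^\delta)^2\le C\delta\,d_1(u^\delta)+C\delta^2.$$
It follows that $\int_0^{T-\delta}|\bar u_{t+\delta}-\bar u_t|\,dt=O(\delta)$, so $\bar u$ has bounded variation. As it takes finitely many values, it is piecewise constant. ∎

Simultaneous switchings, and zeros of the switching function of any order, are covered whenever the growth condition holds.

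## 6 Hamiltonians with quadratic growth

We now drop hypothesis 14 and compute the second-order term in a setting that contains the one of [3]. In this section:

- $f$ is $C^{2,1}$ in $(u,y,\theta)$;
- $K=\{0\}\times\mathbb R_-^{n_I}$;
- $U$ is the intersection of a convex polyhedron $\Pi$ with the closed ball of center $0$ and radius $R>\|\bar u\|_\infty$.

The tangent cones $T_U(\bar u_t)=\mathbb R_+(U-\bar u_t)$ and $T_{\hat K}=\mathbb R_+\hat K$ are then polyhedral. Let $\mathcal N$ be the set of Young measures $\nu$ on $[0,T]\times\mathbb R^m$ such that $\langle|v|^2,\nu\rangle<\infty$ and $\nu_t$ is carried by $T_U(\bar u_t)$ for almost all $t$. For $\nu\in\mathcal N$ and $\kappa\in\{0,1\}$, let $z$ solve
$$\dot z_t=f'[t](z_t,\kappa)+f_u[t]\int v\,d\nu_t(v),\qquad z_0=\kappa y^0_\theta.\tag{6.1}$$
Denoting by $D^2f$ the second derivative in $(u,y,\theta)$, set
$$\Omega^\kappa[\lambda](\nu)=\tfrac12\Big[\kappa^2p^\lambda_0y^0_{\theta\theta}+\big\langle p^\lambda_tD^2f[t](v,z_t,\kappa)^2,\nu\big\rangle+\hat\lambda\Psi''(z_T,\kappa)^2\Big],$$
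$$B(\nu)=\langle P_tf_u[t]v,\nu\rangle,\qquad\mathcal N_\kappa=\{\nu\in\mathcal N:\ B(\nu)-\kappa\bar e\in T_{\hat K}\}.$$
Here $\mathcal N_0$ is the relaxed critical cone. The set $\mathcal N_1$ consists of the solutions of the standard linearized problem that have cost $V_1$.

**Hypothesis 20.**

1. *There exist $\bar\lambda\in S$ and $\bar\alpha>0$ such that $\Delta H^{\bar\lambda}(t,u)\ge\bar\alpha|u-\bar u_t|^2$ for almost all $t$ and all $u\in U$.*
2. *For every $\nu\in\mathcal N_0$ other than $\delta_0$, $\max_{\lambda\in S}\Omega^0[\lambda](\nu)>0$.*

**Lemma 21.** *Assume hypothesis 20.1. Let $\varepsilon_j>0$ tend to $0$, let $\kappa\in\{0,1\}$, and suppose that $\langle\Delta H^{\bar\lambda},\mu_j\rangle=O(\varepsilon_j^2)$. Let $\nu_j$ be the image of $\mu_j$ under $(t,u)\mapsto(t,(u-\bar u_t)/\varepsilon_j)$. Along a subsequence, $\nu_j$ converges narrowly to some $\nu\in\mathcal N$, and*
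$$\frac{d_1(\mu_j)}{\varepsilon_j}\to\langle|v|,\nu\rangle,\qquad\frac{E(\mu_j)}{\varepsilon_j}\to B(\nu),$$
$$\liminf_j\frac{\hat\lambda\big(E(\mu_j)+q(\mu_j,\kappa\varepsilon_j)\big)}{\varepsilon_j^2}\ge\Omega^\kappa[\lambda](\nu)\quad\text{for all }\lambda\in S.$$

*Proof.* The second moments of $\nu_j$ are bounded, so we may apply appendix A.2. The integrand $\operatorname{dist}(v,T_U(\bar u_t))$ shows that the limit $\nu$ lies in $\mathcal N$. The integrand $|v|$ gives the first convergence. The barycenters $v_j$ of $\nu_j$ converge weakly in $L^2$ to the barycenter of $\nu$.

Up to errors $O(\varepsilon_j)$ in $L^1$, we have
$$\varepsilon_j^{-1}\Delta f_t(\mu_j)=f_u[t]v_j(t),\qquad\varepsilon_j^{-1}\Delta f'_t(\mu_j)=f'_u[t]v_j(t).$$
Hence $E(\mu_j)/\varepsilon_j\to B(\nu)$. The solutions of (2.3), divided by $\varepsilon_j$, converge uniformly to the solution of (6.1). Writing $H_{uu}=p^\lambda_tf_{uu}[t]$, we obtain
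$$\varepsilon_j^{-2}\hat\lambda q(\mu_j,\kappa\varepsilon_j)\to\Omega^\kappa[\lambda](\nu)-\tfrac12\langle H_{uu}v^2,\nu\rangle.$$

Let $\chi:\mathbb R^m\to[0,1]$ be continuous with compact support. We have $\Delta H^\lambda\ge0$ on $U$, and $p^\lambda_tf_u[t]v\ge0$ on $T_U(\bar u_t)$. Taylor's formula therefore gives
$$\varepsilon_j^{-2}\hat\lambda E(\mu_j)\ge\tfrac12\langle\chi H_{uu}v^2,\nu_j\rangle+O(\varepsilon_j).$$
We conclude by letting $j\to\infty$ and then $\chi\uparrow1$. ∎

**Theorem 22.** *In the setting of this section, assume hypotheses 1 and 20. Then, for $\eta$ small enough, hypothesis 3 holds and*
$$\lim_{\theta\downarrow0}\frac{V(\theta)-V(0)-\theta V_1}{\theta^2}=\min_{\nu\in\mathcal N_1}\ \max_{\lambda\in S}\ \Omega^1[\lambda](\nu),\tag{6.2}$$
*the right-hand side being $+\infty$ if $\mathcal N_1=\emptyset$. If $\Pi=\mathbb R^m$, then $\mathcal N_1\ne\emptyset$.*

*When $\mathcal N_1\ne\emptyset$, let $\theta_j\downarrow0$ and let $\mu_j$ be $o(\theta_j^2)$-optimal. Then the measures $\nu_j$ of lemma 21, with $\varepsilon_j=\theta_j$, have a subsequence converging narrowly to a minimizer in (6.2).*

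*Proof.* ▷ *First step: growth.* Suppose that hypothesis 3 fails for every $\eta$. Then there are controls $\mu_j$ with $\|y[\mu_j,0]-\bar y\|_\infty\to0$ such that, writing $x_j=J(\mu_j,0)-\bar J$ and $\varepsilon_j=d(\mu_j)$,
$$\max_{\lambda\in S}\hat\lambda x_j+j\operatorname{dist}(x_j,\hat K)^2<\varepsilon_j^2/j.\tag{6.3}$$
We have $\varepsilon_j>0$, since otherwise $x_j=0$. By (2.5), $E(\mu_j)\to0$, so $\varepsilon_j\to0$ by hypothesis 20.1.

Moreover, $x_j=E(\mu_j)+O(\varepsilon_j^2)$ and $\hat\lambda E(\mu_j)\ge0$ for $\lambda\in S$. Thus (6.3) gives
$$\langle\Delta H^{\bar\lambda},\mu_j\rangle=O(\varepsilon_j^2),\qquad\operatorname{dist}(E(\mu_j),\hat K)=o(\varepsilon_j).$$
Lemma 21 with $\kappa=0$ provides $\nu\in\mathcal N_0$, and $\nu\ne\delta_0$ because $d\le Cd_1$. By (2.6) and (6.3), $\Omega^0[\lambda](\nu)\le0$ for all $\lambda\in S$. This contradicts hypothesis 20.2.

▷ *Second step: lower estimate.* Let $\theta_j\downarrow0$ with $W(\theta_j)=O(\theta_j^2)$, and let $\mu_j$ be $o(\theta_j^2)$-optimal. By theorem 11, $d(\mu_j)=O(\theta_j)$ and $\mathcal R(\mu_j,k_j,\theta_j)=O(\theta_j^2)$. By (3.2), lemma 21 applies with $\varepsilon_j=\theta_j$ and $\kappa=1$. Since
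$$E(\mu_j)/\theta_j-\bar e=k_j/\theta_j+O(\theta_j),$$
the limit $\nu$ belongs to $\mathcal N_1$. By (3.1) and (3.2), along the subsequence,
$$\liminf_jW(\theta_j)/\theta_j^2\ge\max_{\lambda\in S}\Omega^1[\lambda](\nu).$$

▷ *Third step: upper estimate.* Let $\nu\in\mathcal N_1$. We first approximate $\nu$ by admissible variations, in the spirit of Dmitruk's density lemma [9]. The sets
$$F_i=\{(t,v):\bar u_t+v/i\in U\}$$
increase, and their union carries $\nu$. For $\beta\in L^\infty(\nu)$, set $\mathcal B\beta=\langle\beta P_tf_u[t]v,\nu\rangle$. Let $Y_i$ be the image under $\mathcal B$ of the functions vanishing outside $F_i$.

The finite-dimensional spaces $Y_i$ increase, so they equal some $Y_{i_0}$ for all $i\ge i_0$. In particular $\mathcal B1=\lim_i\mathcal B1_{F_i}$ lies in $Y_{i_0}$. Using a linear right inverse of $\mathcal B$ on $Y_{i_0}$, we find functions $\beta'_i$ vanishing outside $F_{i_0}$ such that
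$$\mathcal B\beta'_i=\mathcal B1-\mathcal B1_{F_i},\qquad\|\beta'_i\|_\infty\to0.$$
For large $i$, the function $\beta_i=1_{F_i}+\beta'_i$ takes its values in $[0,2]$. Let $\nu^i$ be the image of $\nu$ under $(t,v)\mapsto(t,\beta_iv)$. Then $\nu^i$ has bounded support and $B(\nu^i)=B(\nu)$. Since $\beta_iv\to v$ in $L^2(\nu)$, we have $\Omega^1[\lambda](\nu^i)\to\Omega^1[\lambda](\nu)$ uniformly on $S$.

Fix a large $i$. For small $\theta$, the image $\mu_\theta$ of $\nu^i$ under $(t,v)\mapsto(t,\bar u_t+\theta v)$ lies in $\mathcal M$, and $k_\theta=\theta(B(\nu)-\bar e)$ lies in $\hat K$. By Taylor's formula,
$$\mathcal R(\mu_\theta,k_\theta,\theta)=\tfrac12\theta^2\langle P_tf_{uu}[t]v^2,\nu^i\rangle+O(\theta^3).$$
Moreover, $\theta^{-2}(\mathcal R+q)$ converges to a vector $x$ such that $\hat\lambda x=\Omega^1[\lambda](\nu^i)$ for all $\lambda$. Applying proposition 8 and letting $i\to\infty$, we get
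$$\limsup_{\theta\downarrow0}W(\theta)/\theta^2\le\max_{\lambda\in S}\Omega^1[\lambda](\nu).$$
Together with the second step, this proves (6.2) and the claim on $\nu_j$.

▷ *Fourth step: the case $\Pi=\mathbb R^m$.* Here $B(\mathcal N)$ is a subspace, so $B(\mathcal N)-T_{\hat K}$ is a closed convex cone. If $\mathcal N_1$ is empty, this cone does not contain $\bar e$. Then some linear form $\ell$ is nonnegative on the cone and satisfies $\ell\bar e<0$.

It follows that $\ell\le0$ on $\hat K$ and $\ell P_tf_u[t]=0$ almost everywhere. In particular $|\ell P\Delta f|\le C|u-\bar u_t|^2$. By hypothesis 20.1, the form $(1,\bar\lambda)+s\ell$ is nonnegative on $\mathcal C$ for small $s>0$. Its value at $\bar e$ is $s\ell\bar e<0$, which contradicts lemma 2. ∎

For $\Pi=\mathbb R^m$, this is [3, theorem 54], with the normalization of [3, (4.9)]. Hypothesis 50 of [3] implies hypothesis 20. The fourth step shows that hypothesis 35 of [3], on the equality of the two linearized values, need not be assumed.

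## 7 Four examples

In all the examples $\bar u=0$ and $V(0)=V_1=0$. Integrals and the time variable are turned into state variables in the usual way.

### 7.1 A variation that Young measures do not detect

With $U=[0,1]$ and no final constraint, minimize
$$\int_{-1}^1(t^2u_t+u_t^3-\theta u_t)\,dt.$$
Pointwise minimization gives $u^\theta_t=((\theta-t^2)_+/3)^{1/2}$. For $\theta\le1$, the minimal cost is $-c_0\theta^2$, where $c_0=\pi/(4\sqrt3)$.

Here $d(\mu)\le C\langle u,\mu\rangle$. Choosing $\theta=\langle u,\mu\rangle/2$ in
$$J_0(\mu,0)\ge\theta\langle u,\mu\rangle-c_0\theta^2$$
proves hypothesis 3. We are in case (i) of theorem 17, with $\operatorname{Val}(PQ)=-c_0$.

The Hamiltonian has a unique minimizer at every time, but hypothesis 20.1 fails. The norm $\|u^\theta\|_2$ is of order $\theta^{3/4}$, and $u^\theta/\theta$ converges narrowly to $\delta_0$. The right-hand side of (6.2) equals $0$, so it misses the whole second-order term.

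### 7.2 A logarithmic remainder

With $U=[0,1]$ and no final constraint, minimize
$$\int_0^1tu_t^2\,dt+\Big(\int_0^1u_t\,dt-\theta\Big)^2.$$
Hypothesis 3 holds because $d(\mu)\le C\langle u,\mu\rangle$ and $J_0(\mu,0)\ge\langle u,\mu\rangle^2$. The problem is convex. For small $\theta$, its solution is $u_t=\min(1,s/t)$, where $\theta=s(2+\log(1/s))$. Hence
$$V(\theta)=s^2\big(\tfrac32+\log(1/s)\big)\sim\frac{\theta^2}{\log(1/\theta)}.$$
Thus, even for polynomial data, $V$ need not be subanalytic, and the remainder in theorem 17(i) need not be $O(\theta^{2+\delta})$ for any $\delta>0$.

### 7.3 An intermediate scale

With $U=[-1,1]$, minimize $\int_0^1u_t^4\,dt$ subject to $\int_0^1u_t^3\,dt=\theta$. Hypothesis 1 holds with $\Lambda^P=\{0\}$. Since $\rho\le2|u|^3$ and
$$\langle u^4,\mu\rangle\ge\langle|u|^3,\mu\rangle^{4/3}\ge\langle|u|^3,\mu\rangle^2,$$
hypothesis 3 holds as well. The constant control $\theta^{1/3}$ is optimal and $V(\theta)=\theta^{4/3}$. This is case (ii) of theorem 17.

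### 7.4 No expansion for smooth data

Let $\psi(u)=e^{-1/u}$ for $u>0$ and $\psi(u)=0$ otherwise. Let $g(s)=s^2(1+\frac12\sin\log s)$, with $g(0)=0$. Take $T=1$, $U=[0,1]$ and the $C^\infty$ dynamics
$$\dot y=\big(\psi(u),\,g(\psi(u))\big),\qquad y_0=0,$$
and minimize $y_{2,T}-\theta y_{1,T}$. Hypothesis 3 holds because $\rho\le2\psi$ and $J_0(\mu,0)\ge\frac12\langle\psi,\mu\rangle^2$.

For small $\theta$, we have $V(\theta)=\min_{0\le s\le1/e}(g(s)-\theta s)$. The function $g$ is convex, since
$$g''(s)=2+\tfrac12(\sin\log s+3\cos\log s)>0.$$
If $\sin\log s=-1$, then $g'(s)=s$, and $V(\theta)=-\theta^2/2$ at $\theta=s$. If $\sin\log s=1$, then $g'(s)=3s$, and $V(\theta)=-\theta^2/6$ at $\theta=3s$. Hence $V(\theta)/\theta^2$ has no limit. In theorem 17, the analyticity of $f$ cannot be replaced by $C^\infty$ regularity.

## A Appendix

### A.1 O-minimal structures

A set or a map is *globally subanalytic* if it is definable, with real parameters, in the real field expanded by the restrictions to compact cubes of functions analytic near those cubes. This class contains the semialgebraic sets. Adding the exponential function gives the structure $\mathbb R_{\mathrm{an},\exp}$. We use three facts.

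**(A1)** In either structure, a set described by a first-order formula involving definable sets and maps is definable. In particular, compositions, images, finite infima and distance functions of definable families are definable [10].

**(A2)** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [11]. Consequently, a definable function $(0,1]\to\mathbb R$ is monotone near $0$ and has a limit there in $[-\infty,+\infty]$ [10, chapter 3].

**(A3)** Let $X$ and $F:X\times\mathbb R\to\mathbb R$ be globally subanalytic, with $F(x,\cdot)$ integrable for every $x\in X$. Then $x\mapsto\int F(x,s)\,ds$ belongs to the algebra generated by the globally subanalytic functions on $X$ and the logarithms of the positive ones ([8]; [7, theorem 1.3]). It is therefore definable in $\mathbb R_{\mathrm{an},\exp}$.

### A.2 Young measures

Narrow convergence is the convergence of $\langle g,\cdot\rangle$ for all bounded integrands $g$ that are measurable in $t$ and continuous in the second variable. The set $\mathcal M$ is narrowly compact.

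A sequence of Young measures on $[0,T]\times\mathbb R^m$ with bounded second moments has a narrowly convergent subsequence, whose limit has a finite second moment. By uniform integrability, $\langle g,\cdot\rangle$ then converges also for such integrands $g$ that only satisfy $|g(t,v)|\le C(1+|v|)$. See [19] and the appendix of [3].
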